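\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\States}{\mathcal{S}}
\newcommand{\Actions}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bms}{\bm{s}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\nuhat}{\widehat{\nu}}
\newcommand{\phihat}{\widehat{\Phi}}
\newcommand{\psihat}{\widehat{\Psi}}
\newcommand{\pihid}{\widehat{\Pi}_{\mathrm{ID}}}
\newcommand{\pihts}{\widehat{\Pi}_{\mathrm{TS}}}
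\newcommand{\rhorel}{\rho^{\mathrm{rel}}}
\newcommand{\rhohrel}{\widehat{\rho}^{\mathrm{rel}}}
\newcommand{\amin}{\alpha_{\min}}
\DeclareMathOperator{\spn}{sp}

\title{A Sample-Path Analysis of Plug-In Learning\\ for Weakly-Coupled MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Zurek, Wang and Xie (2026) proved that in a heterogeneous average-reward weakly-coupled Markov decision process with $N$ arms, the ID policy learned from $n$ samples per arm and state-action pair has optimality gap $\widetilde O(N/\sqrt n)+O(1/\sqrt N)$. We give a short, self-contained proof of this theorem. It uses no Lyapunov function, no mixing bound for the empirical model, and no earlier analysis of the policy. The number of arms that the policy blocks satisfies a scalar inequality on every sample path, and a weighted running maximum solves that inequality. For the same policy and under the same assumption, the proof gives the stronger bound $O(1/\sqrt n+1/\sqrt N)$. A separate sample-path argument recovers their companion theorem on restless bandits, and shows that a sample size independent of $N$ suffices for an exponentially small gap.
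\end{abstract}

\noindent\textbf{Keywords:} Weakly-coupled MDPs, restless bandits, generative model, sample-path analysis.

\section{Introduction}

A \emph{weakly-coupled Markov decision process} (WCMDP) describes $N$ subsystems, called arms, that move independently but draw on common budgets at every step \citep{hawkins}. The \emph{restless bandit} (RB) of \citet{whittle} is the best-known instance. The number of joint states is exponential in $N$, so learning guarantees for generic MDPs say little about these systems.

\citet{wu} showed that polynomially many samples are enough. They estimate each arm's kernel from $n$ samples per state-action pair and build the ID policy of \citet{zhang} from the estimates. Their main theorem bounds the optimality gap of this policy by $\widetilde O(N/\sqrt n)+O(1/\sqrt N)$.

Their proof has two layers. The first is imported from \citet{zhang}. It consists of a projection-based Lyapunov function, a state-dependent focus set, three lemmas on that set (conformity, non-shrinking and coverage), and the resulting drift and reward inequalities. The second layer shows that the empirical chains mix, builds a second Lyapunov function for them, and transfers drift between the two $N$-armed systems in both directions. This leads to the question we study:
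\begin{quote}
\emph{Can the learned policy be analyzed directly, in the one system where it is actually run?}
\end{quote}

It can, and the direct argument replaces both layers. The ID policy serves arms in a fixed order until a budget runs out, and blocks the rest. We track a single number, the count $L_t$ of blocked arms. Among the arms served at time $t$, exactly $(L_{t-\ell}-L_t)^+$ were blocked $\ell$ steps earlier, and mixing discounts their effect on the current cost geometrically in $\ell$. Writing down the fact that a budget ran out then gives a closed inequality for $L_t$, which a few lines of algebra solve (Section~\ref{sec:framework}). Estimation error enters only as an additive term for each arm. We never compare two product kernels, and so the factor $N$ in the sampling error disappears (Theorem~\ref{thm:wc}).

For completeness we also treat the second sample-complexity theorem of \citet{wu}, on homogeneous RBs (Theorem~\ref{thm:rb}). A reader interested only in the main theorem can skip everything about RBs; its whole proof is in Sections~\ref{sec:framework} and~\ref{sec:proof-wc}.

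\section{Related Work}

\emph{Planning.}
\citet{hong-id} introduced the ID policy for homogeneous RBs. \citet{zhang} extended it to heterogeneous WCMDPs and proved an $O(1/\sqrt N)$ gap for known dynamics. Both papers use focus sets and Lyapunov drift. From \citet{zhang} we take the slack property of the reassigned order, which we reprove as Lemma~\ref{lem:slack}. The propagated costs and the maxima over prefixes in Lemma~\ref{lem:prefix} also appear inside their Lyapunov function. \citet{narasimha} treat heterogeneous arms by dissipativity, for a different policy, with known dynamics and a different ergodicity condition. The two-set policy is due to \citet{hong-ts} and was extended to homogeneous WCMDPs by \citet{hong-wc}. The one-step properties of this policy used in Section~\ref{sec:proof-rb} have counterparts in the drift analysis of \citet{hong-ts}.

\emph{Learning.}
The closest work is \citet{wu}. The learning problem, both learned policies and all assumptions below are theirs. We know of no other proof of their bounds. They also prove an LP perturbation theorem with explicit constants, as a tool for RBs. We neither use nor reprove it, because a continuity argument is enough for our purpose.

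\emph{Classical tools.}
Comparison with an exponentially weighted maximum is the usual device for delay inequalities of Halanay type \citep{halanay,liz}, and Lemma~\ref{lem:delay} is an instance of it. Lemma~\ref{lem:arm} is a standard Markov chain perturbation bound (see, e.g., \citealp{mitrophanov}), and Lemma~\ref{lem:lp} is the usual Slater-point argument. Expressing lost reward through dual slacks, as in \eqref{eq:dual-gap}, is also standard; compare the rotated costs of \citet{gast} and the lower bound of \citet{hong-ts}. We prove all of these in the form we need.

\section{Problem Setup}

\paragraph{General notation.}
We write $[N]=\{1,\dots,N\}$, $x^+=\max\{x,0\}$ and $\spn(f)=\max f-\min f$. Distributions are row vectors and functions are column vectors, so $yf$ is the mean of $f$ under $y$. We use two textbook inequalities for independent centered variables $W_1,\dots,W_m$. \emph{Hoeffding's inequality}: if each lies in an interval of length $w$, then $\P(\sum_jW_j\ge x)\le e^{-2x^2/(mw^2)}$ for $x>0$. \emph{Doob's inequality}: $\E\max_{k\le m}|\sum_{j\le k}W_j|\le2(\sum_j\E W_j^2)^{1/2}$.

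\subsection{Weakly-Coupled MDPs}

The arms share finite state and action spaces $\States$ and $\Actions$, of sizes $S$ and $A$. Arm $i$ has a kernel $P_i$, a reward function $r_i$ with values in $[0,r_{\max}]$, and cost functions $c_{k,i}$, $k\in[K]$, with values in $[0,c_{\max}]$. Action $0$ has no cost. Given the current states $S_{i,t}$ and actions $A_{i,t}$, the arms move independently. A policy $\Pi$ must satisfy $\sum_ic_{k,i}(S_{i,t},A_{i,t})\le\alpha_kN$ for all $k$ and $t$, where $\amin\triangleq\min_k\alpha_k>0$. Its gain from the initial state $\bms_0$ is
\[
\rho^\Pi(\bms_0)\triangleq\lim_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_{i\in[N]}\E\,r_i(S_{i,t},A_{i,t}),
\]
and $\rho^\star(\bms_0)$ is the optimal gain. The limit exists for policies that are stationary on a finite, possibly augmented, state space, and we consider only such policies.

Dividing rewards by $r_{\max}$, and costs and budgets by $c_{\max}$, changes none of the policies below. \emph{We therefore take $r_{\max}=c_{\max}=1$.}

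\subsection{LP Relaxation}

The relaxation optimizes over probability distributions $y_1,\dots,y_N$ on $\States\times\Actions$:
\begin{equation}\label{eq:lp}
\begin{aligned}
\max\quad&\frac1N\sum_iy_ir_i\\
\text{subject to}\quad&\sum_iy_ic_{k,i}\le\alpha_kN\quad\forall k,\qquad
\sum_{s,a}y_i(s,a)P_i(s'\mid s,a)=\sum_ay_i(s',a)\quad\forall i,s'.
\end{aligned}
\end{equation}
The equalities are the \emph{flow equations}. Let $(y_i^\star)$ be an optimal solution and $\rhorel$ its value. The long-run state-action frequencies of any policy are feasible for \eqref{eq:lp}, so $\rho^\star(\bms_0)\le\rhorel$. A distribution $y$ \emph{induces} the single-armed policy $\pi(a\mid s)=y(s,a)/\sum_{a'}y(s,a')$, taken to be uniform where the denominator vanishes. We write $P^\pi$ for the state transition matrix of $\pi$ under a kernel $P$.

\subsection{Restless Bandits}

In a homogeneous RB the arms share one kernel $P$ and one reward $r$. The actions are $0$ and $1$, and $\sum_iA_{i,t}=\alpha N$ at every step, where $\alpha\in(0,1)$ and $\alpha N$ is an integer. The relaxation maximizes $yr$ over single distributions $y$ that satisfy the flow equations and $\sum_sy(s,1)=\alpha$. Its value $\rhorel$ again bounds $\rho^\star(\bms_0)$.

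Fix an optimal $y^\star$, with support $B$, state marginal $\mu^\star$ and induced policy $\pi^\star$. A state is \emph{neutral} if both of its actions belong to $B$. When there is exactly one neutral state $\tilde s$, define
\begin{equation}\label{eq:phi}
\xi\triangleq P(\cdot\mid\tilde s,1)-P(\cdot\mid\tilde s,0),\qquad
\Psi\triangleq P^{\pi^\star}-\one\mu^\star,\qquad
\Phi\triangleq\Psi-\bigl(\pi^\star(1\mid\cdot)-\alpha\one\bigr)\xi .
\end{equation}

\section{The Plug-In Approach and Its Reference Policies}

\subsection{Empirical MDPs}

Rewards and costs are known. For each $i,s,a$, a generative model supplies $n$ independent draws from $P_i(\cdot\mid s,a)$, and $\Phat_i(\cdot\mid s,a)$ is their empirical distribution. Put
\[
\delta_i\triangleq\max_{s,a}\|\Phat_i(\cdot\mid s,a)-P_i(\cdot\mid s,a)\|_1,\qquad\delta\triangleq\frac1N\sum_i\delta_i .
\]
In an RB only one kernel $\Phat$ is estimated, and $\delta$ is its error. The \emph{empirical LP} is the relaxation with the estimated kernels. Hats mark everything computed from it, such as its value $\rhohrel$, an optimal solution $(\yhat_i)$ and the induced policies $(\pihat_i)$. Our results hold however ties are broken.

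\subsection{The ID Policy for WCMDPs}\label{sec:id}

\paragraph{ID reassignment.}
Let
\[
b\triangleq\amin/4,\qquad d\triangleq\max\{1,\lceil K(1-b)/b\rceil\},\qquad\kappa\triangleq\min\{1,b/d\}.
\]
Call $\yhat_ic_{k,i}$ the \emph{$k$-load} of arm $i$, and call constraint $k$ \emph{active} if the total $k$-load is at least $\alpha_kN/2$. If no constraint is active, the order of the arms is kept. Otherwise the IDs are cut into $\lfloor N/d\rfloor$ consecutive blocks of length $d$ and a remainder. For each block and each active $k$ in turn, if the arms placed in the block so far have total $k$-load below $b$, an unplaced arm of $k$-load at least $b$ is added to it. The other arms then fill the free IDs. From now on arms are indexed by their new IDs.

\paragraph{Execution.}
At time $t$ each arm independently draws an \emph{ideal action} from $\pihat_i(\cdot\mid S_{i,t})$. Let $X_{i,t}\in\States\times\Actions$ be the pair formed by its state and its ideal action, and let
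\[
N_t\triangleq\max\Bigl\{m\in\{0,\dots,N\}:\ \sum_{i\le m}c_{k,i}(X_{i,t})\le\alpha_kN\ \text{ for all }k\Bigr\},\qquad L_t\triangleq N-N_t .
\]
Arms $1,\dots,N_t$ take their ideal actions. The last $L_t$ arms are \emph{blocked} and take action $0$. This defines the learned policy $\pihid$.

\subsection{The Two-Set Policy for RBs}\label{sec:ts}

If the empirical solution fails the conditions of Assumption~\ref{ass:rb} below, the learned policy $\pihts$ is a fixed feasible fallback. Otherwise, set
\[
\|v\|^2\triangleq\sum_{j\ge0}\|v\phihat^j\|_2^2,\qquad
q\triangleq\frac{\min_a\yhat(\tilde s,a)}{\sqrt S},\qquad
\epsilon\triangleq\frac1{N\sqrt S},\qquad
\omega\triangleq\min\{\alpha,1-\alpha\}.
\]
The \emph{mass}, \emph{deviation} and \emph{margin} of a set $D\subseteq[N]$ are
\[
m(D)\triangleq\frac{|D|}N,\qquad
e_t(D)\triangleq\frac1N\sum_{i\in D}\bigl(\mathbb I\{S_{i,t}=\cdot\}-\muhat\bigr),\qquad
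g_t(D)\triangleq q\,m(D)-\epsilon-\|e_t(D)\|.
\]
The policy maintains disjoint sets $D_t$ and $E_t$, with $D_{-1}=E_{-1}=\emptyset$, and obeys four rules.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em,itemsep=0pt]
\item\label{R1} Either $g_t(D_t)\ge0$ or $D_t=\emptyset$. If $g_t([N])\ge0$ then $D_t=[N]$. If $g_t(D_{t-1})\ge0$ then $D_t\supseteq D_{t-1}$.
\item\label{R2} Every $D\supseteq D_t$ with $g_t(D)\ge\epsilon$ has $m(D)\le m(D_t)+\epsilon$.
\item\label{R3} The set $E_t$ has $\lfloor\omega(N-|D_t|)\rfloor$ arms, and it contains or is contained in $E_{t-1}\setminus D_t$.
\item\label{R4} Arms of $D_t\cup E_t$ in non-neutral states take the action that $\pihat$ prescribes. Neutral arms of $D_t$ bring the number of active arms in $D_t$ to $\alpha|D_t|$. A fraction $\pihat(1\mid\tilde s)$ of the neutral arms of $E_t$ is activated. Both counts are randomly rounded to an adjacent integer. The remaining arms bring the total to $\alpha N$.
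\end{enumerate}
The values of $q$, $\epsilon$ and $\omega$ are chosen so that \ref{R4} can always be carried out.

\section{Main Results}

\subsection{Main Result for WCMDPs}

\begin{assumption}[Uniform single-arm mixing]\label{ass:mix}
There is an integer $\tau\ge1$, independent of $N$, with the following property. For every arm $i$ and every stationary single-armed policy $\pi$, the chain $P_i^\pi$ has a unique stationary distribution, and each row of $(P_i^\pi)^\tau$ is within $1/4$ of it in total variation.
\end{assumption}

\begin{theorem}\label{thm:wc}
Let Assumption~\ref{ass:mix} hold and put $C\triangleq2000K\tau^4/\kappa^2$. For every realization of the samples and every $\bms_0$,
\begin{equation}\label{eq:main}
\rho^\star(\bms_0)-\rho^{\pihid}(\bms_0)\le C\Bigl(\delta+\frac1{\sqrt N}\Bigr).
\end{equation}
Moreover, for any $\eta\in(0,1)$, with probability at least $1-\eta$ and for all $\bms_0$,
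\begin{equation}\label{eq:pac}
\rho^\star(\bms_0)-\rho^{\pihid}(\bms_0)\le C\sqrt{\frac{2S+2\log(SA/\eta)}{n}}+\frac C{\sqrt N}.
\end{equation}
\end{theorem}

The gap never exceeds $r_{\max}$. Hence \eqref{eq:pac} implies, for all $N$ and $n$, the bound
\[
\min\Bigl\{C_1\sqrt{S+\log(SAN/\eta)}\,\frac N{\sqrt n},\ r_{\max}\Bigr\}+\frac{C_2}{\sqrt N}
\]
of \citet[Theorem~1]{wu}, with $C_1=\sqrt2\,Cr_{\max}$ and $C_2=Cr_{\max}$ in the original units. To reach a gap of order $1/\sqrt N$, that bound asks for $n=\widetilde O(N^3)$, while \eqref{eq:pac} asks for $n=O(N)$.

\subsection{Main Result for RBs}

\begin{assumption}[Ergodicity, non-degeneracy and local stability]\label{ass:rb}
The chain $P^{\pi^\star}$ is irreducible and aperiodic, there is exactly one neutral state, and $\Phi$ has spectral radius less than $1$.
\end{assumption}

The dual LP minimizes $\zeta-\alpha\lambda$ over the triples $(\zeta,\lambda,h)$ whose \emph{slack}
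\[
\Delta(s,a)\triangleq\zeta-\lambda a-r(s,a)+h(s)-\sum_{s'}P(s'\mid s,a)h(s')
\]
is nonnegative. By LP duality, an optimal triple has $\zeta-\alpha\lambda=\rhorel$ and $\Delta=0$ on $B$.

\begin{assumption}[Strict action-value gaps]\label{ass:gap}
Some optimal dual solution has $\Delta(s,a)>\Delta(s,1-a)$ for all $(s,a)\notin B$.
\end{assumption}

We fix such a solution. Its slack $\Delta$ is positive off $B$.

\begin{theorem}\label{thm:rb}
Under Assumptions~\ref{ass:rb} and~\ref{ass:gap}, there are $\delta_0,C'>0$, depending only on $(P,r,\alpha)$, such that whenever $\delta\le\delta_0$,
\[
\rho^\star(\bms_0)-\rho^{\pihts}(\bms_0)\le C'\exp(-2\delta_0^2N)\qquad\text{for all }N\text{ and }\bms_0 .
\]
The event $\delta\le\delta_0$ has probability at least $1-\eta$ if $n\ge2\delta_0^{-2}(S+\log(SA/\eta))$.
\end{theorem}

The bound in \citet[Theorem~2]{wu} has the additional term $\min\{C_3\sqrt{S+\log(SA/\eta)}\,N/\sqrt n,\,r_{\max}\}$. With $C_3=\sqrt2\,r_{\max}/\delta_0$, this term equals $r_{\max}$ whenever $n$ is below our threshold. Their theorem therefore follows for every $n$. Unlike theirs, our constants for RBs are not explicit.

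\section{A Sample-Path Inequality}\label{sec:framework}

Three effects determine the number $L_t$ of blocked arms. Leaving out $L_t$ arms frees about $\kappa L_t$ of every budget, or more. Noise and model error consume some amount $Y_t$ of that slack. The rest must be consumed by served arms that were blocked in the recent past. This balance is inequality \eqref{eq:delay} below, which we derive in Section~\ref{sec:proof-wc}.

The total weight of the memory term in \eqref{eq:delay} is much larger than $\kappa$, so the inequality is not a contraction. However, the past enters only through its excess over the present. That excess is small at a suitably chosen record time.

\begin{lemma}\label{lem:delay}
Let $\gamma\in(0,1)$, $\kappa\in(0,1]$ and $\theta\triangleq1-\kappa(1-\gamma)^2/8$. Suppose that nonnegative sequences $(L_t)$ and $(Y_t)$ satisfy
\begin{equation}\label{eq:delay}
\kappa L_t\le Y_t+2\sum_{\ell=1}^t\gamma^{\ell-1}(L_{t-\ell}-L_t)^+\qquad\text{for all }t\ge0 .
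\end{equation}
Then $L_t\le\frac2\kappa\max_{0\le u\le t}\theta^{t-u}Y_u$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Choose $u\in\{0,\dots,t\}$ to maximize $\theta^{-u}L_u$. Then $L_{u-\ell}\le\theta^{-\ell}L_u$ for $\ell\le u$. Since $\theta-\gamma\ge(1-\gamma)/2$, inequality \eqref{eq:delay} at time $u$ gives
\[
\kappa L_u-Y_u\le2L_u\sum_{\ell\ge1}\gamma^{\ell-1}(\theta^{-\ell}-1)=\frac{2(1-\theta)}{(\theta-\gamma)(1-\gamma)}L_u\le\frac\kappa2L_u .
\]
Thus $L_u\le2Y_u/\kappa$. Finally, $L_t\le\theta^{t-u}L_u$ by the choice of $u$.
\end{proof}

\section{Proof of Theorem~\ref{thm:wc}}\label{sec:proof-wc}

\paragraph{Proof roadmap.}
The gap is at most $(\rhorel-\rhohrel)+(\rhohrel-\rho^{\pihid}(\bms_0))$. The first term compares two linear programs (Lemma~\ref{lem:lp}). For the second, Lemmas~\ref{lem:slack} and~\ref{lem:prefix} give \eqref{eq:delay}, and Lemma~\ref{lem:delay} then shows that few arms are blocked. We state the lemmas, deduce the theorem, and prove the lemmas in Sections~\ref{sec:pf-lp}--\ref{sec:pf-prefix}.

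\paragraph{Model accuracy.}
We need only the average error over the arms.

\begin{lemma}\label{lem:acc}
With probability at least $1-\eta$, we have $\delta\le\sqrt{(2S+2\log(SA/\eta))/n}$.
\end{lemma}

\begin{proof}
The error $\delta$ is the maximum of $\frac1N\sum_i\bigl(\Phat_i(\cdot\mid s_i,a_i)-P_i(\cdot\mid s_i,a_i)\bigr)v_i$ over the $(2^SSA)^N$ choices of pairs $(s_i,a_i)$ and vectors $v_i\in\{\pm1\}^S$. Each such expression is an average of $Nn$ independent centered terms of range $2$. By Hoeffding's inequality, $\P(\delta>x)\le(2^SSA\,e^{-nx^2/2})^N$. At the stated value of $x$ this is at most $\eta^N\le\eta$.
\end{proof}

For the rest of the section the samples are fixed, and expectations refer to running $\pihid$ in the true system from $\bms_0$. Put
\[
\gamma\triangleq1-\frac1{2\tau},\qquad\sigma\triangleq2\tau N\delta+4\tau\sqrt N .
\]

\begin{lemma}[LP values]\label{lem:lp}
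$\rhorel-\rhohrel\le2\tau\delta(1+1/\amin)$.
\end{lemma}

\begin{lemma}[Slack]\label{lem:slack}
For all $k$ and $0\le m\le N$, we have $\sum_{i\le m}\yhat_ic_{k,i}\le\alpha_kN-\kappa(N-m)+1$.
\end{lemma}

\begin{lemma}[Prefix sums]\label{lem:prefix}
Let $f=(f_i)_{i\in[N]}$ be functions from $\States\times\Actions$ to $[0,1]$. There are integrable random variables $Z_t(f)\ge0$ with $\limsup_t\E Z_t(f)\le\sigma$ such that, simultaneously for all $t\ge0$ and $0\le m\le N$,
\[
\Bigl|\sum_{i\le m}\bigl(f_i(X_{i,t})-\yhat_if_i\bigr)\Bigr|\le Z_t(f)+2\sum_{\ell=1}^t\gamma^{\ell-1}(m-N_{t-\ell})^+ .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:wc}]
\emph{Step 1: Few arms are blocked.} If $L_t>0$, then arm $N_t+1$ would break some budget $k$, and its cost is at most $1$. Lemmas~\ref{lem:slack} and~\ref{lem:prefix}, with $m=N_t$ and $f=c_k\triangleq(c_{k,i})_i$, give
\[
\alpha_kN-1<\sum_{i\le N_t}c_{k,i}(X_{i,t})\le\alpha_kN-\kappa L_t+1+Z_t(c_k)+2\sum_{\ell=1}^t\gamma^{\ell-1}(L_{t-\ell}-L_t)^+ .
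\]
So \eqref{eq:delay} holds with $Y_t\triangleq2+\sum_kZ_t(c_k)$, and it holds trivially when $L_t=0$. Apply Lemma~\ref{lem:delay}, bound the maximum by the sum, and take expectations. Since $1-\theta=\kappa/(32\tau^2)$ and $K\sigma\ge4$,
\begin{equation}\label{eq:blocked}
\limsup_{t\to\infty}\E L_t\le\frac{2(2+K\sigma)}{\kappa(1-\theta)}\le\frac{96K\tau^2\sigma}{\kappa^2}.
\end{equation}

\emph{Step 2: Little reward is lost.} The total reward at time $t$ is at least $\sum_{i\le N}r_i(X_{i,t})-L_t$. By Lemma~\ref{lem:prefix} with $m=N$ and $f=r\triangleq(r_i)_i$, this is at least
\[
N\rhohrel-Z_t(r)-2\sum_{\ell=1}^t\gamma^{\ell-1}L_{t-\ell}-L_t .
\]
Taking expectations and using \eqref{eq:blocked},
\[
N\bigl(\rhohrel-\rho^{\pihid}(\bms_0)\bigr)\le\sigma+(4\tau+1)\frac{96K\tau^2\sigma}{\kappa^2}\le\frac{481K\tau^3\sigma}{\kappa^2}.
\]
Since $\kappa\le\min\{1,\amin\}$, Lemma~\ref{lem:lp} gives $N(\rhorel-\rhohrel)\le2\sigma/\kappa$. Add the two bounds and use $\sigma/N\le4\tau(\delta+1/\sqrt N)$ to obtain \eqref{eq:main}. Lemma~\ref{lem:acc} then gives \eqref{eq:pac}.
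\end{proof}

\subsection{Proof of Lemma~\ref{lem:lp}}\label{sec:pf-lp}

For an arm $i$ and a policy $\pi$, define the \emph{pair chain} on $\States\times\Actions$ by $Q((s,a),(s',a'))=P_i(s'\mid s,a)\pi(a'\mid s')$. Define $\Qhat$ likewise from $\Phat_i$. Every stationary distribution of a pair chain satisfies the flow equations of its kernel. Conversely, a distribution that satisfies the flow equations is stationary for the pair chain of the policy it induces.

\begin{lemma}\label{lem:arm}
Let $\nu$ and $\nuhat$ be any stationary distributions of $Q$ and $\Qhat$, and let $f$ take values in $[0,1]$. Then $\spn(Q^\ell f)\le2\gamma^\ell$ for all $\ell\ge0$, and $|\nuhat f-\nu f|\le2\tau\delta_i$.
\end{lemma}

\begin{proof}
Any two rows of $(P_i^\pi)^\tau$ are within $1/2$ in total variation, so this matrix shrinks spans by a factor of at least $2$. For $\ell\ge1$, each value of $Q^\ell f$ is an average of values of $(P_i^\pi)^{\ell-1}f^\pi$, where $f^\pi(s)=\sum_a\pi(a\mid s)f(s,a)$. Since $\gamma^\tau\ge1/2$, we get $\spn(Q^\ell f)\le2^{-\lfloor(\ell-1)/\tau\rfloor}\le2^{1-\ell/\tau}\le2\gamma^\ell$. The case $\ell=0$ is trivial. As $\nu Q^\ell f=\nu f$, it follows that $Q^\ell f\to(\nu f)\one$. Therefore
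\[
\nuhat f-\nu f=\sum_{\ell\ge0}\nuhat(I-Q)Q^\ell f=\sum_{\ell\ge0}\nuhat(\Qhat-Q)Q^\ell f .
\]
Each row of $\Qhat-Q$ sums to zero and has $\ell_1$ norm at most $\delta_i$. So the $\ell$-th term has absolute value at most $\frac12\delta_i\spn(Q^\ell f)\le\delta_i\gamma^\ell$, and these bounds sum to $2\tau\delta_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Under the kernel $\Phat_i$, let $y_i'$ be a stationary pair distribution of the policy induced by $y_i^\star$, and let $y_i^0$ be one of the policy that always plays $0$. By Lemma~\ref{lem:arm}, the family $(y'_i)$ has average reward at least $\rhorel-2\tau\delta$ and average type-$k$ cost at most $\alpha_k+2\tau\delta$. The family $(y_i^0)$ has no cost. With $p=2\tau\delta/(\amin+2\tau\delta)$, the mixtures $(1-p)y_i'+py_i^0$ are thus feasible for the empirical LP. Their value is at least $\rhorel-2\tau\delta-p$, and $p\le2\tau\delta/\amin$.
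\end{proof}

\subsection{Proof of Lemma~\ref{lem:slack}}

\begin{proof}
If $k$ is not active, the sum is at most $\alpha_kN/2\le\alpha_kN-\kappa N$.

Suppose $k$ is active, so that the total $k$-load is at least $2bN$. This forces $2b\le1$ and $d\ge K$. If $j$ arms have $k$-load at least $b$, then $2bN\le j+(N-j)b$, so $j\ge Nb/(1-b)\ge KN/d$. The reassignment picks at most $K$ arms per block, so it never runs out of suitable arms or of room in a block. Every block therefore has $k$-load at least $b$. The last $N-m$ IDs contain at least $(N-m)/d-2$ whole blocks, and so carry $k$-load at least $\kappa(N-m)-1$. Subtract this from the total $k$-load, which is at most $\alpha_kN$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prefix}}\label{sec:pf-prefix}

\begin{proof}
Let $Q_i$ be the pair chain of $\pihat_i$ under the \emph{true} kernel $P_i$, with stationary distribution $\nu_i$. Fix $t$ and telescope:
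\[
f_i(X_{i,t})=(Q_i^tf_i)(X_{i,0})+\sum_{\ell=1}^tW_{i,\ell},\qquad
W_{i,\ell}\triangleq(Q_i^{\ell-1}f_i)(X_{i,t-\ell+1})-(Q_i^\ell f_i)(X_{i,t-\ell}).
\]
By Lemma~\ref{lem:arm}, the first term is within $2\gamma^t$ of $\nu_if_i$, which is within $2\tau\delta_i$ of $\yhat_if_i$.

Fix $\ell$ and condition on $(X_{i,t-\ell})_{i\in[N]}$. This determines $N_{t-\ell}$ and all actions at time $t-\ell$, so $W_{1,\ell},\dots,W_{N,\ell}$ are conditionally independent. Let $w_{i,\ell}$ be their conditional means. Each value of $Q_i^\ell f_i$ is an average of values of $Q_i^{\ell-1}f_i$. By Lemma~\ref{lem:arm}, $W_{i,\ell}$ therefore ranges over an interval of length at most $2\gamma^{\ell-1}$ that contains $0$. Hence $|w_{i,\ell}|\le2\gamma^{\ell-1}$, and the conditional variance is at most $\gamma^{2(\ell-1)}$.

An arm $i\le N_{t-\ell}$ takes its ideal action, so its next pair is drawn from $Q_i$ and $w_{i,\ell}=0$. This fact and Doob's inequality give, respectively,
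\[
\sum_{i\le m}|w_{i,\ell}|\le2\gamma^{\ell-1}(m-N_{t-\ell})^+,\qquad
\E\max_{m\le N}\Bigl|\sum_{i\le m}(W_{i,\ell}-w_{i,\ell})\Bigr|\le2\gamma^{\ell-1}\sqrt N .
\]
The claimed inequality thus holds with
\[
Z_t(f)\triangleq2N\gamma^t+2\tau N\delta+\sum_{\ell=1}^t\max_{m\le N}\Bigl|\sum_{i\le m}(W_{i,\ell}-w_{i,\ell})\Bigr|,
\]
and $\E Z_t(f)\le2N\gamma^t+\sigma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rb}}\label{sec:proof-rb}

\paragraph{Proof roadmap.}
For small $\delta$ the empirical LP finds the true support $B$ (Lemma~\ref{lem:stable}). A bounded number of steps with little noise forces $D_t=[N]$ (Lemma~\ref{lem:quiet}), and then every arm uses a pair in $B$. By duality in the true LP, such pairs lose no reward.

\begin{lemma}[Stability]\label{lem:stable}
There are $\delta_1>0$, $M\ge1$ and $\beta\in(0,1)$, depending only on $(P,r,\alpha)$, such that the following holds when $\delta\le\delta_1$. The empirical LP has a unique optimal solution, its support is $B$, the fallback is not used, and $q\ge1/M$. Moreover, for all row vectors $v$ and all $j\ge0$,
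\[
\|v\|\le M\|v\|_\infty,\qquad\|v\phihat\|\le\beta\|v\|,\qquad\|v\psihat^j\|\le M\beta^j\|v\| .
\]
\end{lemma}

Given a positive integer $H$, call step $t$ \emph{quiet} if
\[
\|e_{t+1}(D_t)-e_t(D_t)\phihat\|\le1/H\qquad\text{and}\qquad\|e_{t+1}(E_t)-e_t(E_t)\psihat\|\le1/H .
\]

\begin{lemma}[Quiet windows]\label{lem:quiet}
There is an $H$, depending only on $M$, $\beta$ and $\omega$, with the following property. If $\delta\le\delta_1$, $N\ge H$ and steps $t-H,\dots,t-1$ are quiet, then $D_t=[N]$.
\end{lemma}

We also need one identity. Let $z$ be a real vector supported on $B$, with state marginal $v$, total mass $m=v\one$ and active mass $p=\sum_sz(s,1)$. Then $z(s,a)=v(s)\pi^\star(a\mid s)$ for $s\ne\tilde s$. Viewing $P$ as a matrix with rows indexed by $(s,a)$, we get
\begin{equation}\label{eq:linear}
zP-m\mu^\star=(v-m\mu^\star)\Psi+\bigl(p-v\pi^\star(1\mid\cdot)\bigr)\xi=(v-m\mu^\star)\Phi+(p-\alpha m)\xi .
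\end{equation}
The second equality uses $\mu^\star\pi^\star(1\mid\cdot)=\alpha$. When $\delta\le\delta_1$, the same identity holds for the hatted quantities.

\begin{proof}[Proof of Theorem~\ref{thm:rb}]
Put $\delta_0\triangleq\min\{\delta_1,1/(3MH)\}$. The statement about $n$ is Lemma~\ref{lem:acc} for one arm. Taking $C'\ge e^2$ makes the bound trivial for $N<1/\delta_0$. So assume $\delta\le\delta_0$ and $N\ge1/\delta_0\ge H$.

\emph{Step 1: Steps are quiet with high probability.} Condition on the history up to and including the actions at time $t$. Let $z$ be the state-action counts of $D_t$, divided by $N$. The conditional mean of $e_{t+1}(D_t)$ is $zP-m(D_t)\muhat$. Replacing $P$ by $\Phat$ changes it by at most $\delta$ in each coordinate. By \ref{R4}, $|p-\alpha m(D_t)|\le1/N$. The hatted form of \eqref{eq:linear} then shows that the mean is within $\delta+1/N\le2\delta_0$ of $e_t(D_t)\phihat$ in each coordinate. In the same way, the middle expression in \eqref{eq:linear} puts the mean of $e_{t+1}(E_t)$ within $2\delta_0$ of $e_t(E_t)\psihat$.

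Since $3M\delta_0\le1/H$, the step is quiet unless one of these $2S$ coordinates differs from its mean by more than $\delta_0$. Each coordinate is a sum of at most $N$ independent terms of range $1/N$. Hoeffding's inequality and Lemma~\ref{lem:quiet} give
\[
\P(D_t\ne[N])\le4SH\exp(-2\delta_0^2N)\qquad\text{for all }t\ge H .
\]

\emph{Step 2: Duality.} Average the definition of $\Delta$ along the trajectory. The terms in $h$ telescope in expectation, and exactly $\alpha N$ arms are active at each step. Hence
\begin{equation}\label{eq:dual-gap}
\rhorel-\rho^{\pihts}(\bms_0)=\lim_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_i\E\,\Delta(S_{i,t},A_{i,t}).
\end{equation}
When $D_t=[N]$, rule \ref{R4} uses only pairs in $B$, where $\Delta=0$. So \eqref{eq:dual-gap} is at most $4SH\|\Delta\|_\infty\exp(-2\delta_0^2N)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}

\begin{proof}
For any kernel, one flow equation follows from the others. After it is dropped, the equality constraints of the LP (flow, budget and total mass) read $yG(P)=u$. Here $u$ is fixed, and $G(P)$ is a $2S\times(S+1)$ matrix that is continuous in $P$. Irreducibility gives $\mu^\star>0$, so $|B|=S+1$.

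The square matrix $G_B(P)$ formed by the rows in $B$ is invertible. Indeed, suppose $z$ is supported on $B$ and $zG(P)=0$. Then $m=p=0$ and $zP=v$, so \eqref{eq:linear} gives $v=v\Phi$. Hence $v=0$, and together with $p=0$ this forces $z=0$.

For $\Phat$ near $P$, let $y'$ be supported on $B$ with $y'_B=uG_B(\Phat)^{-1}$, and let $\Delta'=G(\Phat)G_B(\Phat)^{-1}r_B-r$. Both are continuous in $\Phat$, and $\Delta'=0$ on $B$. At $\Phat=P$ we have $y'=y^\star$. We also have $\Delta'=\Delta$ there, because $\Delta+r$ lies in the column space of $G(P)$ and equals $r$ on $B$. So for small $\delta$, $y'>0$ on $B$ and $\Delta'>0$ off $B$. Every $y$ feasible for the empirical LP has $yr=y'r-y\Delta'$. Thus $\yhat=y'$ is the unique optimum.

It follows that $\pihat$, $\muhat$, $q$, $\phihat$ and $\psihat$ are continuous at $P$. For some $j$, the matrix $(P^{\pi^\star})^j$ is positive and $\|\Phi^j\|_2,\|\Psi^j\|_2<1/2$. These strict inequalities persist for small $\delta$. So the fallback is not used, and the powers of $\phihat$ and $\psihat$ decay at a uniform geometric rate. In particular $\|v\|_2\le\|v\|\le M_0\|v\|_2$ for a uniform $M_0$, and
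\[
\|v\phihat\|^2=\|v\|^2-\|v\|_2^2\le(1-M_0^{-2})\|v\|^2 .
\]
The lemma follows with $M$ large enough and $\beta$ close enough to $1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:quiet}}

\begin{proof}
Relabel the quiet steps as $0,\dots,H-1$, and write $m_t=m(D_t)$. All sums below run over these steps. Constants in $O(\cdot)$ depend only on $M$, $\beta$ and $\omega$, and not on $H$. We use $\epsilon\le1/N\le1/H$ and $\|e_t(D)-e_t(D')\|\le M\,m(D\triangle D')$. By \ref{R1}, $\|e_t(D_t)\|\le qm_t$, so at a quiet step
\begin{equation}\label{eq:contract}
\|e_{t+1}(D_t)\|\le\beta qm_t+1/H .
\end{equation}

\emph{Step 1: The sets move by $O(1)$ in total.} If $D_t\not\subseteq D_{t+1}$, then $g_{t+1}(D_t)<0$ by \ref{R1}, and \eqref{eq:contract} gives $(1-\beta)qm_t<2/H$. So $m(D_t\setminus D_{t+1})=O(1/H)$ at every step, and
\[
\sum_tm(D_t\triangle D_{t+1})=m_H-m_0+2\sum_tm(D_t\setminus D_{t+1})=O(1).
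\]
By \ref{R3}, $E_{t+1}$ arises from $E_t$ by deleting arms of $D_{t+1}\setminus D_t$ and then only adding or only deleting arms. Also $|m(E_{t+1})-m(E_t)|\le|m_{t+1}-m_t|+1/N$. Hence $m(E_t\triangle E_{t+1})\le3m(D_t\triangle D_{t+1})+1/N$, and these terms also sum to $O(1)$.

\emph{Step 2: Some $D_t$ is almost everything.} By Step 1 and quietness, $e_{t+1}(E_{t+1})=e_t(E_t)\psihat+w_t$ with $\sum_t\|w_t\|=O(1)$. Unrolling this recursion gives
\[
\sum_t\|e_t(E_t)\|\le\frac M{1-\beta}\Bigl(M+\sum_t\|w_t\|\Bigr)=O(1).
\]
Now $g_t(D_t\cup E_t)\ge q\,m(E_t)-\|e_t(E_t)\|-\epsilon$. By \ref{R2}, either this margin is below $\epsilon$ or $m(E_t)\le\epsilon$. In both cases
\[
\omega(1-m_t)-1/N\le m(E_t)\le M\bigl(\|e_t(E_t)\|+2\epsilon\bigr).
\]
Summing, $\sum_t(1-m_t)\le M_1$ for a constant $M_1=O(1)$. So $1-m_t\le M_1/H$ for some $t<H$.

\emph{Step 3: Almost everything becomes everything.} For any $t<H$ with $1-m_t\le M_1/H$, inequality \eqref{eq:contract} gives
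\[
g_{t+1}([N])\ge q-\epsilon-\beta q-\frac1H-M(1-m_t)\ge\frac{1-\beta}M-\frac{2+MM_1}H .
\]
Choose $H$ so that the right side is nonnegative. Then $D_{t+1}=[N]$ by \ref{R1}. The same argument applies at each later step of the window, so $D_H=[N]$.
\end{proof}

\section{Conclusion}

The guarantee for the plug-in ID policy follows from one scalar inequality for the number of blocked arms. Working directly in the true system also removes the dependence on $N$ from the sampling error, both for this policy and for the two-set policy. We have not optimized the dependence on $\tau$, $K$ and $\amin$ in Theorem~\ref{thm:wc}, and we do not know the sharp dependence on these parameters.

\end{document}
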